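# Decoding Multiplicative Interactions of Independent Features in Polynomial Time via Queries

Claude

*Autonomous unpublished manuscript*

## Abstract

Low-rank polynomial models can store feature interactions of any order, but storing an interaction is easier than finding it. We study the search problem for a bounded model $f$ of $d$ independent features that can be queried at chosen inputs. A product $\prod_i u_i(x_i)$ has a high *score* if $f$ correlates with that product times a low-order additive model. For features with $q$ values and known marginals, we give a randomized algorithm that runs in time $\mathrm{poly}(d,q,1/\epsilon)$ and lists $\mathrm{poly}(1/\epsilon)$ products. Every product of score at least $\epsilon$ lies within squared distance $O(\log(1/\epsilon))$ of the list, and this radius is optimal up to a constant. This is a Goldreich–Levin theorem for the continuum of all product functions.

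We draw three consequences in the same query model. For standard Gaussian features, every significant rank-one direction of the degree-$k$ Hermite tensor can be located within $O(\sqrt{\log(k/\epsilon)/k})$ in time $\mathrm{poly}(d,k,1/\epsilon)$. For discrete features, the product function in the inverse theorem for the swap norm can be found in polynomial time. Finally, again for discrete features, a black box can be distilled in quasi-polynomial time into additive models of logarithmic order with multiplicative modulation, within $\epsilon$ of the squared error of the best low-rank polynomial. The exponents are absolute but very large.

## 1 Introduction

An additive model of order $m$ is a sum of terms that each involve at most $m$ features. Such a model can be read term by term, but fitting every term costs about $d^m$. Dubey, Radenovic and Mahajan (2022) avoid this cost with Scalable Polynomial Additive Models (SPAM). Their linear, rescaled and neural variants all have the form

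$$P(x)=b+\sum_{j=1}^r\lambda_j\Big(\sum_{i=1}^d f_{ji}(x_i)\Big)^{k_j},\qquad k_j\le k. \tag{1}$$

We call $r$ the rank and $k$ the degree.

Their aim is to learn interactions of all orders efficiently. The form (1) settles storage and leaves the search open. Their risk bound concerns an exact empirical risk minimizer, and their convexity claim (Proposition 1 there) fails as stated. With one input $x=1$, label $1$ and model $(ux)^2$, the squared loss $(u^2-1)^2$ is strictly concave near $u=0$.

We consider the search problem when the target is a trained black box that can be queried. With random examples alone, the problem would contain learning parity with noise. The closest published methods for locating a component of strength $\epsilon$ inside an arbitrary target take time exponential in $\mathrm{poly}(1/\epsilon)$. A model with $r$ orthogonal components of equal size has $\epsilon\approx r^{-1/2}$, so this cost is exponential in a power of the rank.

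All results below assume independent features, a bounded target and query access. The contributions are:

1. **A polynomial-time list decoder** (Theorem 1). For discrete features, we locate every product function that correlates with the target after multiplication by a low-order additive model. The decoding radius is optimal up to a constant.
2. **Recovery of high-degree bases** (Theorem 2). For standard Gaussian features, we approximate every significant rank-one direction of degree $k$ in time $\mathrm{poly}(d,k,1/\epsilon)$. The guarantee is informative once $k$ exceeds a constant multiple of $\log(k/\epsilon)$.
3. **An algorithmic inverse theorem** (Theorem 3). For discrete features, a large swap norm yields a product of polynomially large score in polynomial time.
4. **Distillation against all low-rank polynomials** (Theorem 4). For discrete features, we compete with every model (1) in quasi-polynomial time, using modulated additive models of order $O(\log(rk/\epsilon))$. No weight bound or spectral decay is assumed.

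## 2 Related Work

**Additive Models and Distillation.** GA²M (Lou et al., 2013) selects pairwise terms, and Tan et al. (2018) distill black boxes into additive models. These methods work at a fixed low order. The products considered here can involve all $d$ features.

**Finding Heavy Components.** Goldreich and Levin (1989) and Kushilevitz and Mansour (1993) find all heavy parities in polynomial time. Their pruning uses the orthogonality of parities, which general products lack.

Bakshi et al. (2025) find a product state within $\epsilon$ of the best fidelity, from copies of a quantum state, in time $d^{\mathrm{poly}(1/\epsilon)}$. They also prove NP-hardness at inverse-polynomial accuracy. Diakonikolas et al. (2024) agnostically learn Gaussian single-index models from queries in time $\mathrm{poly}(d)\,2^{\mathrm{poly}(1/\epsilon)}$. Those papers seek near-optimal fits. We seek the location of every heavy component, and show that this takes polynomial time.

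**The Swap Norm.** Bhangale, Khot, Liu and Minzer (2024) introduced the swap norm and related it to correlation with a product times a low-degree function; see also Minzer (2026). Their results are existence statements, with doubly exponential bounds in the global form. For unit vectors, the fourth power of the norm is the acceptance probability of the product test of Harrow and Montanaro (2013). Beckey, Jeronimo and Wu (2026) analyze that test optimally in terms of overlap with a single product. For the different case of the Gowers $U^3$ norm, Arunachalam et al. (2026) give an algorithmic inverse theorem.

**Techniques.** Our outer loop, which maintains a cover while adding one coordinate at a time, follows Goldreich–Levin and Bakshi et al. Amplifying a component by a lucky random contraction is in the spirit of Barak, Kelner and Steurer (2015). Extrapolating in a noise parameter appears in population recovery (Moitra and Saks, 2013). Combining a decoder with convex optimization follows Gopalan, Kalai and Klivans (2008).

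The new ingredient is the recentering step of Section 3.2. Theorems 3 and 4 also need a quantitative existence statement, Lemma 2. We prove it as a tool, using dual total correlation and conditioning as in Austin (2020). Theorems 1 and 2 do not use it.

## 3 Decoding Multiplicative Interactions

**Setup and Notation.** Let $\mu=\mu_1\otimes\cdots\otimes\mu_d$ be a known distribution on $[q]^d$, with $q\ge2$. Write $\langle g,h\rangle=\mathbb E_\mu\,\bar g h$, and let $\|\cdot\|$ be the associated norm. The target $f:[q]^d\to\mathbb C$ satisfies $|f|\le1$. A query at $x$ returns an independent random number in the unit disc with mean $f(x)$, so exact queries are a special case. We count arithmetic operations and one-dimensional random draws. Throughout, $0<\epsilon\le1/2$, and $C$ and all implied constants are absolute.

A *product* is a function $u=\prod_i u_i(x_i)$ with $\|u_i\|=1$ for all $i$. It is a *phase* if $|u_i|\equiv1$ for all $i$. Thus a phase is $e^{\mathrm i\vartheta}$ for a real additive model $\vartheta$ of order one. Define

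$$\Delta(u,v)=\sum_i\Delta_i,\qquad \Delta_i=\min_{|c|=1}\|u_i-cv_i\|^2=2-2|\langle u_i,v_i\rangle|.$$

Then $\sqrt\Delta$ satisfies the triangle inequality. Let $P_{u_i}$ be the orthogonal projection onto $u_i$ in coordinate $i$. The *score* of $u$ is

$$S(u)=\langle f,T_uf\rangle,\qquad T_u=\bigotimes_i\tfrac12(I+P_{u_i}).$$

In particular, $S(u)\ge|\langle u,f\rangle|^2$. We use the same notation for products on a prefix $[n]$, with $T_u$ acting as the identity on later coordinates. Truncating a product cannot lower its score.

**Motivation.** Let $F=\sum_{J\subseteq[d]}F_J$ be the orthogonal functional ANOVA decomposition, and let $F^{\le m}$ be its part of order at most $m$. For a phase $w$,

$$S(w)=\sum_J2^{-|J|}\|(\bar wf)_J\|^2.$$

Consequently,

$$2^{-m}\|(\bar wf)^{\le m}\|^2\le S(w)\le\|(\bar wf)^{\le m}\|^2+2^{-m}. \tag{2}$$

A high score therefore means that dividing out $w$ exposes a low-order additive component.

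The score of a phase can be estimated by sampling. It equals $\mathbb E\,\overline{(\bar wf)(x)}\,(\bar wf)(x')$, where $x'$ resamples each coordinate on which $w$ is defined with probability $1/2$.

### 3.1 Listing All Heavy Products

All proofs are in Appendix A.

**Theorem 1.** *Given $\mu$, $\epsilon$, $\delta$ and query access to $f$ with $|f|\le1$, an algorithm running in time $\mathrm{poly}(d,q,1/\epsilon,\log(1/\delta))$ returns at most $\epsilon^{-C}$ phases. With probability at least $1-\delta$:*

*(a) every returned phase $v$ has $S(v)\ge\epsilon^C$;*

*(b) every product $u$ with $S(u)\ge\epsilon$ has $\Delta(u,v)\le C\log(1/\epsilon)$ for some returned $v$.*

The bound in (b) is on the total error over all $d$ coordinates. The exponents depend on neither $q$ nor the marginals. The radius cannot be improved beyond its constant.

**Proposition 1.** *Let $f\equiv1$ on the uniform cube $\{\pm1\}^d$, with $d\ge4\log(1/\epsilon)$. A list that comes within $\Delta\le\frac17\log(1/\epsilon)$ of every product of score at least $\epsilon$ has $e^{\Omega(d)}$ members.*

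The decoder maintains a cover of the heavy products on a growing prefix. Adding a coordinate and pruning the list both enlarge the radius of the cover. The main task is to shrink it again.

### 3.2 Recentering by Random Contraction

Suppose that a known phase $v$ on $[n]$ is moderately close to an unknown heavy phase $w$. Replacing $f$ by $\bar vf$, we may take $v\equiv1$.

Split $[n]$ uniformly at random into $A$ and $B$. For each $i\in A$, draw two independent samples of constant size $L$ from $\mu_i$, with empirical measures $\hat\mu_i$ and $\hat\mu_i'$. For $t\in\mathbb C^2$, put

$$m_i^t=\mu_i+t_1(\hat\mu_i-\mu_i)+t_2(\hat\mu_i'-\mu_i),\qquad \Phi_t=\int f\prod_{i\in A}m_i^t(dx_i). \tag{3}$$

This is a function of the coordinates outside $A$.

For $t\in[0,\frac12]^2$, each $m_i^t$ is a probability measure, so $\Phi_t$ can be estimated from queries. The useful value is the complex point $t^*=(K,\mathrm iK)$, for a constant $K$. At that point a lucky sample makes $m_i^{t^*}$ act like a noisy inner product with $w_i$. This suppresses the parts of $f$ that are far from $w$.

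The procedure **Recenter** has four steps.

1. Define $\hat\chi$ by polynomial extrapolation of $\Phi_t$ from a grid in $[0,\frac12]^2$ to $t^*$.
2. Draw the coordinates $x$ outside $A$ from $\mu$. For every $i\in B$, estimate the $q$ values of the fiber $\phi_i=\hat\chi(x_{-i},\cdot)$.
3. Let $\hat w_i$ be the pointwise phase of the estimated fiber, with value $1$ at zeros.
4. Repeat with $A$ and $B$ exchanged, using fresh samples. Multiply the result by the original $v$.

**Proposition 2.** *There is an absolute constant $C_0\ge10^6$ such that the following holds for $R=C_0\log(1/\epsilon)$. Let $v,w$ be phases on $[n]$ with $S(w)\ge\epsilon$ and $\Delta(v,w)\le R$. Then Recenter runs in time $\mathrm{poly}(d,q,1/\epsilon)$ and, with probability at least $(\epsilon/d)^C$, returns a phase $\hat w$ with $\Delta(\hat w,w)\le R/100$.*

### 3.3 Guarantees for Low-Rank Polynomials

Let $h_k$ be the normalized Hermite polynomial of degree $k$. For standard Gaussian features and a unit vector $\mathbf a$, the quantity $\mathbb E f(x)h_k(\mathbf a\cdot x)$ is the inner product of $\mathbf a^{\otimes k}$ with the degree-$k$ Hermite tensor of $f$. It measures the strength of one rank-one basis.

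**Theorem 2.** *Let $f:\mathbb R^d\to[-1,1]$ be measurable and available through queries, and let $x\sim N(0,I_d)$. Given $k\ge1$ and $\epsilon$, an algorithm running in time $\mathrm{poly}(d,k,1/\epsilon)$ returns at most $(k/\epsilon)^C$ unit vectors. With probability at least $0.99$, every unit vector $\mathbf a$ with $|\mathbb E f(x)h_k(\mathbf a\cdot x)|\ge\epsilon$ satisfies*

$$\|\mathbf a-\hat{\mathbf a}\|_2^2\le\frac{C\log(k/\epsilon)}{k}$$

*for some returned $\hat{\mathbf a}$.*

The target need not have low rank, and its components need not be separated.

We return to discrete features. For independent $x,y\sim\mu$ and a uniform subset $A\subseteq[d]$, define

$$\mathrm{swap}(f)=\mathbb E\,f(x)f(y)\,\overline{f(x_A,y_{A^c})\,f(y_A,x_{A^c})}.$$

This is the fourth power of the swap norm.

**Theorem 3.** *Given $\mu$ and query access to $f$ with $|f|\le1$ and $\mathrm{swap}(f)\ge\epsilon$, an algorithm running in time $\mathrm{poly}(d,q,1/\epsilon)$ finds, with probability at least $0.99$, a phase $w$ with $S(w)\ge\epsilon^C$. In particular, $\|(\bar wf)^{\le m}\|^2\ge\epsilon^C/2$ for some $m=O(\log(1/\epsilon))$.*

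Say that $g$ has *cut rank* at most $\rho$ if the matrix $g(x_A,x_{A^c})$ has rank at most $\rho$ for every $A$. By the binomial theorem, every model (1) has cut rank at most $r(k+1)+1$.

**Theorem 4.** *Given $\mu$, $\rho\ge2$, $\epsilon$ and query access to $f:[q]^d\to[-1,1]$, an algorithm running in time $(dq)^{O(\log(\rho/\epsilon))}$ returns an explicit model*

$$h=\mathrm{clip}_{[-1,1]}\Big(\sum_{j=1}^{J}a_j\cos\vartheta_j+b_j\sin\vartheta_j\Big),\qquad J\le(\rho/\epsilon)^C.$$

*The $\vartheta_j$ are additive models of order one, and the $a_j,b_j$ are additive models of order at most $C\log(\rho/\epsilon)$. With probability at least $0.99$,*

$$\|f-h\|^2\le\|f-g\|^2+\epsilon$$

*for every real $g$ of cut rank at most $\rho$.*

Regression on all degree-$k$ monomials has $k$ in the exponent of $d$. Here the exponent is $O(\log(rk/\epsilon))$.

## 4 Discussion and Conclusion

Multiplicative structure of any order can be located in a queryable bounded model in polynomial time. Once it is located, additive models of logarithmic order suffice to compete with all low-rank polynomials.

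The results have three limitations. The features must be independent. The constants in the proof make the exponents far too large for practical use. Theorem 4 is only quasi-polynomial, because it writes each additive model out term by term. Whether these additive factors can be learned in a compressed form in polynomial time is left open.

## A Deferred Proofs

Write $\ell=\log(1/\epsilon)$. Lemmas 1 and 2 are stated and proved in Section A.7.

### A.1 Proof of Proposition 1

For $\omega\in\{\pm\sqrt{\ell/d}\}^d$, the phase $e^{\mathrm i\omega\cdot x}$ has score $\prod_i(1-\frac12\sin^2\omega_i)\ge e^{-\ell}$. The Gilbert–Varshamov bound gives $e^{\Omega(d)}$ such vectors that differ pairwise in at least $d/4$ places. Since $1-\cos y\ge y^2/3$ on $[0,1]$, their phases have pairwise $\Delta\ge2\ell/3$. As $4/7<2/3$, no list member is within $\ell/7$ of two of them. ∎

### A.2 Proof of Proposition 2

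Fix the constants

$$\gamma=\tfrac1{2000},\quad \kappa=2\gamma^2,\quad K=12/\gamma,\quad L=(12K)^6,\quad p=\log_2L,\quad C_0=10^6(p+2).$$

Put $\sigma_0^2=e^{-\kappa R}\epsilon^p$, which is $\epsilon^{O(1)}$.

Multiplying $f$ and $w$ by $\bar v$, we assume $v\equiv1$. Rotate each $w_i$ so that $c_i=\mathbb Ew_i\ge0$. Then $\Delta_i=\|w_i-1\|^2\le2$ and $\sum_i\Delta_i\le R$.

We analyze the samples in (3) under a planted law that depends on $w$, and then change measure to their true law.

**Step 1: the planted law.** Fix $i\in A$ and omit it from subscripts, except in $\Delta_i$. Draw a uniform sign $s$ and put

$$y=w+\mathrm is\gamma(1-w),\qquad \lambda=|\mathbb Ey|=\sqrt{c^2+\gamma^2(1-c)^2}\in[\gamma/2,1].$$

Define real mean-zero functions $\xi,\xi'$ by

$$1+K(\xi+\mathrm i\xi')=\overline{y/\mathbb Ey}.$$

Since $y-\mathbb Ey=(1-\mathrm is\gamma)(w-c)$, we have $|\xi+\mathrm i\xi'|\le|w-c|/4$. Hence

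$$|\xi|,|\xi'|\le\tfrac12,\qquad \|\xi\|^2+\|\xi'\|^2\le\Delta_i.$$

Under the planted law $\mathbb P_1$, the two samples are drawn from $(1+\xi)\mu$ and $(1+\xi')\mu$. This is done independently for each $i\in A$. The point $x$ keeps its original law.

Let $\mathbb P_0$ be the true law. Given the signs, the likelihood ratio has second moment

$$\prod_{i\in A}(1+\|\xi_i\|^2)^L(1+\|\xi_i'\|^2)^L\le e^{LR}$$

under $\mathbb P_0$. By Cauchy–Schwarz, every event $\mathcal G$ determined by the samples and $x$ satisfies

$$\mathbb P_0(\mathcal G)\ge e^{-LR}\,\mathbb P_1(\mathcal G)^2. \tag{4}$$

Let $h$ be a function of one coordinate. Given $s$, the random number $m^t(h)=\int h\,dm^t$ has

$$\text{mean }\ \mathbb E_\mu[h(1+t_1\xi+t_2\xi')],\qquad \text{variance in }\ \big[\tfrac12,\tfrac32\big]\cdot\frac{|t|^2}{L}\mathrm{Var}_\mu h. \tag{5}$$

The variance bounds hold because both tilted densities lie in $[\frac12,\frac32]$.

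**Step 2: the planted contraction acts like $T_w$.** Define a positive operator $Q_i$ by $\langle h,Q_ih\rangle=\lambda^2\,\mathbb E_1|m^{t^*}(h)|^2$. Write $h=\alpha w+h'$ with $h'\perp w$.

By (5), the conditional mean of $\lambda m^{t^*}(h)$ has modulus

$$|\langle y,h\rangle|=|\alpha-\mathrm is\gamma(\mathbb Eh-\alpha)|.$$

Its square averages over $s$ to $|\alpha|^2+\gamma^2|\mathbb Eh-\alpha|^2$. The conditional variance lies between $(36/L)\mathrm{Var}\,h$ and $(3K^2/L)\mathrm{Var}\,h$, and both coefficients are at most $\gamma^2$. Using $\|h-\alpha\|^2=|\mathbb Eh-\alpha|^2+\mathrm{Var}\,h$, we obtain

$$|\alpha|^2+\tfrac{36}L\|h-\alpha\|^2\le\langle h,Q_ih\rangle\le|\alpha|^2+\gamma^2\|h-\alpha\|^2.$$

Since $h-\alpha=h'+\alpha(w-1)$,

$$\tfrac12\|h'\|^2-\Delta_i|\alpha|^2\le\|h-\alpha\|^2\le2\|h'\|^2+2\Delta_i|\alpha|^2.$$

Together with $1-\gamma^2\Delta_i\ge e^{-\kappa\Delta_i}$ and $2^{-p}=1/L$, these give

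$$e^{-\kappa\Delta_i}\,T_{w_i}^{\,p}\preceq Q_i\preceq e^{\kappa\Delta_i}\,T_{w_i}. \tag{6}$$

**Step 3: the remaining coordinates align with $w$.** For $J\subseteq[n]$, let $N_J=\sum_{i\in J}(I-P_{w_i})$, so that $T_w=2^{-N_{[n]}}$.

The average of $2^{-N_A}(3/2)^{N_B}$ over the random split is the identity. By Markov's inequality, with probability at least $1/2$ the split satisfies

$$\langle f,2^{-N_A}(3/2)^{N_B}f\rangle\le4 \tag{7}$$

and also the same inequality with $A$ and $B$ exchanged. Fix such a split.

Put $\chi=\Phi_{t^*}$, $Q_A=\bigotimes_{i\in A}Q_i$ and $\Lambda=\prod_{i\in A}\lambda_i^{-2}\ge1$. By independence, every operator $W$ on the coordinates outside $A$ satisfies

$$\mathbb E_1\langle\chi,W\chi\rangle=\Lambda\,\langle f,(Q_A\otimes W)f\rangle.$$

By (6), Hölder's inequality and $\|f\|\le1$,

$$\langle f,Q_Af\rangle\ge e^{-\kappa R}\langle f,T_w^pf\rangle\ge e^{-\kappa R}S(w)^p\ge\sigma_0^2.$$

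By (6) and (7), $\langle f,Q_A(3/2)^{N_B}f\rangle\le4e^{\kappa R}$.

Write $\|\cdot\|_*$ for the $L_2(\mathbb P_1)$ norm, over both the samples and $x$. We have shown that $\|\chi\|_*\ge\sigma_0$. Jensen's inequality, applied to the spectral distribution of $N_B$ in the vector $\chi$, gives

$$\frac{\|N_B^{1/2}\chi\|_*^2}{\|\chi\|_*^2}\le\frac{\log4+2\kappa R+p\ell}{\log(3/2)}\le D:=5\cdot10^{-6}R. \tag{8}$$

**Step 4: extrapolation.** Let $|t|^2\le L/3$. By (5) and Cauchy–Schwarz,

$$\mathbb E_1|m_i^t(h)|^2\le(1+2|t|^2\Delta_i)\big(|\mathbb Eh|^2+\tfrac12\mathrm{Var}\,h\big)+\tfrac12\mathrm{Var}\,h\le(1+L\Delta_i)\|h\|^2.$$

Tensoring gives $\|\Phi_t\|_*\le e^{LR/2}$ on this ball.

The map $t\mapsto\Phi_t$ is a polynomial. By Cauchy's estimate, its homogeneous part of degree $j$ has norm at most $e^{LR/2}\zeta^j$ for $|t|\le\sqrt2K$, where

$$\zeta=K\sqrt{6/L}\le\tfrac14(12K)^{-2}.$$

So, for such $t$, the parts of degree above $M$ have total norm at most $e^{LR/2}\zeta^M$.

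Use the grid $\{0,\frac1{2M},\dots,\frac12\}^2$. Let $\beta_t$ be its Lagrange weights for evaluation at $t^*$, and define $\hat\chi=\sum_t\beta_t\Phi_t$. In one variable, the absolute values of the weights sum to at most

$$\sum_{j=0}^M\frac{(2M(K+1))^M}{j!\,(M-j)!}\le(4e(K+1))^M\le(12K)^M.$$

Since $|\Phi_t|\le1$ on the grid, we have pointwise

$$|\hat\chi|\le\sum_t|\beta_t|\le(12K)^{2M}. \tag{9}$$

Interpolation is exact on polynomials of total degree at most $M$. Therefore

$$\|\hat\chi-\chi\|_*\le\big(1+(12K)^{2M}\big)e^{LR/2}\zeta^M\le2\cdot4^{-M}e^{LR/2}.$$

Choose $M=O(\log(d/\epsilon))$ so that this is at most $\sigma_0/(2\sqrt d)$. Put $\sigma=\|\hat\chi\|_*$. Then $\sigma\ge\|\chi\|_*/2\ge\sigma_0/2$. Since $N_B\preceq dI$, (8) gives

$$\|N_B^{1/2}\hat\chi\|_*^2\le(2\sqrt D+1)^2\sigma^2\le(8D+2)\sigma^2. \tag{10}$$

**Step 5: reading the fibers.** Let $\mathbb Q$ have density $|\hat\chi(x)|^2/\sigma^2$ with respect to $\mathbb P_1$. For $i\in B$, put

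$$e_i=\|(I-P_{w_i})\phi_i\|^2/\|\phi_i\|^2.$$

After $x_i$ is integrated out, the density of $\mathbb Q$ is $\|\phi_i\|^2/\sigma^2$. Hence, using (10),

$$\mathbb E_{\mathbb Q}\sum_{i\in B}e_i\le8D+2,\qquad \mathbb Q\Big(\|\phi_i\|^2<\frac{\sigma^2}{4d}\Big)\le\frac1{4d}.$$

Let $\mathcal G$ be the event that $\sum_{i\in B}e_i\le32D+8$ and that $\|\phi_i\|^2\ge\sigma^2/(4d)$ for all $i\in B$. Then $\mathbb Q(\mathcal G)\ge1/2$. By (9) and (4),

$$\mathbb P_0(\mathcal G)\ge e^{-LR}\Big(\frac{\sigma^2}{2(12K)^{4M}}\Big)^2\ge(\epsilon/d)^{O(1)}.$$

The algorithm estimates every entry of every fiber within $\sigma_0/(4d)$. By (9) and Hoeffding's inequality, polynomially many queries achieve this with probability at least $1/2$, whatever the samples and $x$ are. On $\mathcal G$, the estimates $\tilde\phi_i$ then satisfy $\|\tilde\phi_i-\phi_i\|\le\|\phi_i\|/\sqrt d$.

It follows that $\tilde\phi_i/\|\phi_i\|$ is within $\sqrt{2e_i}+d^{-1/2}$ of a unimodular multiple of $w_i$. Moving a complex number to a nearest point of the unit circle at most doubles its distance to any other point of the circle. So coordinate $i$ contributes at most $16e_i+8/d$ to $\Delta(\hat w,w)$.

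Given the split, the two halves of the procedure are independent. Both succeed with probability at least $(\epsilon/d)^{O(1)}$, and then

$$\Delta(\hat w,w)\le2\cdot16(32D+8)+8=0.00512\,R+264\le R/100.\qquad∎$$

### A.3 Proof of Theorem 1

By Lemma 1(c), every product of score at least $\epsilon$ is within $4\ell$ of a phase of score at least $\epsilon^{14}$. After replacing $\epsilon$ by $\epsilon^{14}$, it therefore suffices to prove (b) for phases.

Put $R_1=R/100$ and $\tau=\frac13\epsilon^2e^{-3R_1}$, so that $\tau=\epsilon^{O(1)}$. Let $\mathcal W_n$ be the set of phases on $[n]$ with score at least $\epsilon$. We construct lists $\mathcal L_n$ of size at most $2/\tau$ such that every member of $\mathcal W_n$ is within $81R_1$ of $\mathcal L_n$. All distances refer to $\Delta$.

Let $\mathcal L_0$ contain the empty product. At stage $n$, do the following.

1. Extend every member of $\mathcal L_{n-1}$ by the constant factor $1$.
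2. Run Recenter $(d/\epsilon)^{O(1)}\log(2/\delta)$ times from each extension.
3. Estimate the score of each output within $\tau$, and keep those whose estimate is at least $2\tau$.
4. Let $\mathcal L_n$ be a maximal $49R_1$-separated subset of the outputs kept. Abort if it has more than $2/\tau$ members.

For the analysis, fix a maximal $R_1$-separated subset $\mathcal N_n$ of $\mathcal W_n$. By Lemma 1(b), it has at most $2/\epsilon$ members. The truncation of each $w\in\mathcal N_n$ lies in $\mathcal W_{n-1}$. So $w$ is within $81R_1+2\le R$ of one of the extensions.

By Proposition 2 and Hoeffding's inequality, outside an event of probability $\delta/d$, every $w\in\mathcal N_n$ has an output within $R_1$ and all score estimates are accurate. Such an output has score at least $3\tau$ by Lemma 1(a), so it is kept. By the triangle inequality, every member of $\mathcal W_n$ is within $(1+1+7)^2R_1=81R_1$ of $\mathcal L_n$.

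Every output kept has score at least $\tau$, and

$$8\log(2/\tau^2)=8\log18+32\ell+48R_1\le49R_1.$$

Lemma 1(b) now gives $|\mathcal L_n|\le2/\tau$. This completes the induction. Each stage takes polynomial time, and $\mathcal L_d$ satisfies (a) and (b). ∎

### A.4 Proof of Theorem 2

Let $n=dk$, and define $U:\mathbb R^n\to\mathbb R^d$ by $(Uy)_i=k^{-1/2}\sum_{j\le k}y_{ij}$. Then $UU^\top=I$. We work with $F(y)=f(Uy)$ for $y\sim N(0,I_n)$. A direction $\mathbf a$ as in the theorem becomes the unit vector $\mathbf b=U^\top\mathbf a$, whose entries have modulus at most $k^{-1/2}$.

**A heavy direction gives a heavy product.** For $z\in\mathbb C$, the function

$$\varphi_z(t)=e^{zt-z^2/2-|z|^2/2}=e^{-|z|^2/2}\sum_{j\ge0}\frac{z^j}{\sqrt{j!}}h_j(t)$$

has unit Gaussian norm. The average of $e^{-\mathrm ik\theta}\varphi_{\sqrt ke^{\mathrm i\theta}}$ over $\theta$ equals $(k^ke^{-k}/k!)^{1/2}h_k$. By Stirling's bound, this coefficient is at least $1/(2k)$.

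Hence, for some $z$ with $|z|=\sqrt k$, the product

$$\varphi(y)=\varphi_z(\mathbf b\cdot y)=\prod_i\varphi_{z_i}(y_i),\qquad z_i=zb_i,\quad |z_i|\le1,$$

satisfies $|\langle\varphi,F\rangle|\ge\epsilon/(2k)$.

**Discretization.** Partition $\mathbb R$ into intervals of length $\beta$ covering $[-1/\beta,1/\beta]$, and two tails. Let $\Pi$ be conditional expectation on these bins in every coordinate. Sampling inside the bins gives query access to $\Pi F$.

For $|z_i|\le1$, both $|\varphi_{z_i}(t)|$ and $|\varphi_{z_i}'(t)|$ are at most $e^{|t|}$. Each factor is therefore within $O(\beta)$ of its binned version. Choose $\beta$ to be a small constant times $\epsilon/(nk)$. Then the product $u=\Pi\varphi/\|\Pi\varphi\|$ satisfies

$$|\langle u,\Pi F\rangle|\ge\epsilon/(4k),\qquad \Delta(u,\varphi)\le1.$$

Apply Theorem 1 to $\Pi F$ with threshold $(\epsilon/4k)^2$. Simultaneously for all the directions $\mathbf a$, some listed $v$ has $\Delta(v,\varphi)=O(\log(k/\epsilon))$.

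**Reading the direction.** For each listed $v$, let $\hat z_i$ be the point of the unit disc nearest to $\mathbb E[y_iv_i]/\mathbb E[v_i]$. Take $\hat z_i=0$ if the denominator vanishes.

We have $\mathbb E\varphi_{z_i}=e^{-|z_i|^2/2}\ge0.6$ and $\mathbb E[y_i\varphi_{z_i}]=z_i\,\mathbb E\varphi_{z_i}$. Let $\Delta_i$ be the $i$th term of $\Delta(v,\varphi)$. If $\Delta_i\le1/16$, then $|\hat z_i-z_i|\le2\sqrt{\Delta_i}/0.35$. Otherwise $|\hat z_i-z_i|\le2\le8\sqrt{\Delta_i}$. Thus

$$\|U\hat z-z\mathbf a\|_2^2\le64\,\Delta(v,\varphi)=O(\log(k/\epsilon)).$$

One of $|\mathrm{Re}\,z|$ and $|\mathrm{Im}\,z|$ is at least $\sqrt{k/2}$. Output the normalized vectors $\pm\mathrm{Re}\,U\hat z$ and $\pm\mathrm{Im}\,U\hat z$, replacing a zero vector by any unit vector. One of them has the required accuracy. ∎

### A.5 Proof of Theorem 3

By Lemma 2, some product has score at least $\epsilon^{100}$. Run Theorem 1 with this threshold. The list is nonempty by (b), and any member has score $\epsilon^{O(1)}$ by (a). The last claim follows from (2). ∎

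### A.6 Proof of Theorem 4

We may assume $\|g\|\le2$, since otherwise the zero function is a better competitor.

For a function $F$, let $M_A$ be the integral operator with kernel $F(x_A,x_{A^c})$. Then $\mathrm{swap}(F)=\mathbb E_A\,\mathrm{tr}\,(M_AM_A^*)^2$. If $g$ has cut rank at most $\rho$, then $|\langle g,F\rangle|\le\sqrt\rho\,\|g\|\,\|M_A\|_{\rm op}$ for every $A$. Therefore

$$|\langle g,F\rangle|^4\le\rho^2\|g\|^4\,\mathrm{swap}(F). \tag{11}$$

Start from $H_0=0$, and put $h_t=\mathrm{clip}(H_t)$ and $e_t=f-h_t$.

**One round.** Run Theorem 1 on $e_t/2$ with threshold $((\epsilon/32)^4/\rho^2)^{100}$. Let $\tau=(\epsilon/\rho)^{O(1)}$ be the score guaranteed by part (a), and put $B=8/\tau$.

If the list is empty, set $G_t=0$. In this case (11) and Lemma 2 give $\langle e_t,g\rangle<\epsilon/8$.

Otherwise, take a listed phase $w$. Put $m=\lceil\log_2(2/\tau)\rceil$ and $V=(\bar we_t/2)^{\le m}$. By (2), $\tau/2\le\|V\|^2\le1$. The function $V$ has at most $(dq)^m$ coefficients in an orthonormal product basis. Each coefficient has an unbiased one-query estimator of variance at most $1$. So in time $(dq)^{O(m)}$ we obtain an additive model $\tilde V$ of order $m$ with $\|\tilde V-V\|\le\tau/4$.

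Set $G_t=\mathrm{Re}(w\tilde V)$. Then $\|G_t\|\le2$ and $\langle e_t,G_t\rangle=2\,\mathrm{Re}\langle V,\tilde V\rangle\ge\tau/2$. Since $\langle e_t,g\rangle\le4$, in both cases

$$\langle e_t,g\rangle\le\langle e_t,BG_t\rangle+\epsilon/8. \tag{12}$$

**Iteration.** Use the Frank–Wolfe update $H_{t+1}=H_t+\alpha(BG_t-H_t)$, with $\alpha=\epsilon/(128B^2)$, for $J=\lceil8/(\alpha\epsilon)\rceil$ rounds. Then $\|H_t\|\le2B$, and each $h_t$ has the form stated in the theorem.

Let $\psi$ satisfy $\psi(0)=0$ and $\psi'=\mathrm{clip}$, and put $\Psi(H)=\mathbb E[\psi(H)-fH]$. Then $\Psi(0)=0$ and $\Psi\ge-\frac12$. Since $\psi'$ is $1$-Lipschitz,

$$\Psi(H_{t+1})\le\Psi(H_t)-\alpha\langle e_t,BG_t-H_t\rangle+8\alpha^2B^2.$$

Summing over $t$ shows that some $t<J$ has $\langle e_t,BG_t-H_t\rangle\le\epsilon/8$.

Because $|f|\le1$, we have $e_t(H_t-h_t)\le0$ pointwise. Together with (12), this gives $\langle e_t,g-h_t\rangle\le\epsilon/4$. Hence

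$$\|f-g\|^2\ge\|e_t\|^2-2\langle e_t,g-h_t\rangle\ge\|f-h_t\|^2-\epsilon/2.$$

Estimate $\|h_t\|^2-2\langle f,h_t\rangle$ within $\epsilon/4$ for every $t$, and return the minimizer. Each randomized step can be run with failure probability at most $1/(300J)$ within the stated time. ∎

### A.7 Omitted Results

**Lemma 1.** *Let $|f|\le1$. The following hold for products on any fixed prefix.*

*(a) $S(v)\ge S(u)^2e^{-3\Delta(u,v)}$.*

*(b) A family of products with scores at least $\tau$ and pairwise $\Delta\ge8\log(2/\tau^2)$ has at most $2/\tau$ members.*

*(c) Let $w$ be the pointwise phase of $u$, taken factor by factor. Then $\Delta(u,w)\le4\log(1/S(u))$ and $S(w)\ge S(u)^{14}$.*

*Proof.* (a) In one coordinate,

$$|\langle u_i,h\rangle|\le|\langle v_i,h\rangle|+\sqrt{\Delta_i}\,\|(I-P_{v_i})h\|.$$

Cauchy–Schwarz gives $P_{u_i}\preceq(1+3\Delta_i)\big(P_{v_i}+\frac13(I-P_{v_i})\big)$. Thus

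$$T_{u_i}^2=\tfrac14I+\tfrac34P_{u_i}\preceq(1+3\Delta_i)T_{v_i}.$$

Tensor these inequalities and use $S(u)^2\le\langle f,T_u^2f\rangle$.

(b) Expanding the product gives $\|T_{u_i}T_{v_i}\|\le\frac14(3+|\langle u_i,v_i\rangle|)=1-\Delta_i/8$. So $\|T_uT_v\|\le\tau^2/2$ for distinct members of the family. Take $J$ members, and let $\Sigma\ge J\tau$ be the sum of their scores. Then

$$\Sigma^2\le\Big\|\sum_uT_uf\Big\|^2\le\Sigma+J^2\tau^2/2\le\Sigma+\Sigma^2/2.$$

Hence $J\tau\le\Sigma\le2$.

(c) Put $b_i=\mathbb E|u_i|=\langle w_i,u_i\rangle$. The operator $T_u$ is the average of $\bigotimes_{i\in J}P_{u_i}$ over uniform subsets $J$. Since $|f|\le1$, the quadratic form of this projection at $f$ is at most $\prod_{i\in J}b_i^2$. Therefore

$$S(u)\le\prod_i\frac{1+b_i^2}2\le e^{-\Delta(u,w)/4}.$$

The second claim follows from (a). ∎

**Lemma 2.** *If $\|f\|\le1$, then some product $u$ has $S(u)\ge\mathrm{swap}(f)^{100}$.*

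*Proof.* Assume $f\ne0$. Put $f_0=f/\|f\|$, $\eta=\mathrm{swap}(f_0)\in(0,1]$ and $E=\log(1/\eta)$. By adding a constant feature if necessary, we assume that $d=2h$ is even.

Let $g_i$ be independent standard complex Gaussian vectors in $L_2(\mu_i)$. All integrals and densities below are relative to their joint law. Put

$$F=|\langle g_1\otimes\cdots\otimes g_d,f_0\rangle|^2,\qquad Z(s)=\int F^s,\qquad \omega(s)=\frac{d\log\Gamma(1+s)-\log Z(s)}{s}.$$

Wick's formula gives $Z(1)=1$ and $Z(2)=2^d\eta$. Hence $\omega(1)=0$ and $\omega(2)=E/2$.

*Choosing an exponent.* Let $G$ have density $\nu=F^s/Z(s)$. Let $D_m$ be the relative entropy of $G_J$ with respect to the Gaussian law, averaged over all sets $J$ of size $m$. These numbers are finite. The increments $e_m=D_m-D_{m-1}$ are nondecreasing, because their differences are averages of conditional mutual informations. The dual total correlation of $G$ is

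$$\Theta=de_d-D_d=\sum_{m=1}^d(e_d-e_m)\ge0.$$

Given the other coordinates, $G_i$ has density $|\langle g_i,v\rangle|^{2s}/\Gamma(1+s)$ for some unit vector $v$. Consequently,

$$e_d=s(\log\Gamma)'(1+s)-\log\Gamma(1+s),\qquad D_d=sZ'(s)/Z(s)-\log Z(s).$$

Thus $\Theta=s^2\omega'(s)$, and $\omega$ is nondecreasing. By the mean value theorem, we can fix $s\in[3/2,2]$ with $\Theta\le4E$ and $\omega(s)\le E/2$.

*Finding a product density.* Monotonicity of $e_m$ gives

$$D_d-2D_h=\sum_{m\le h}(e_{m+h}-e_m)\le\Theta,\qquad D_d-de_{h+1}\le h(e_d-e_{h+1})\le\Theta. \tag{13}$$

Choose a uniform split of $[d]$ into halves $A$ and $B$. Given $G$, independently draw $Y_B$ from $\nu(\cdot\mid G_A)$ and $Y_A$ from $\nu(\cdot\mid G_B)$. Both $(G_A,Y_B)$ and $(Y_A,G_B)$ have density $\nu$. For each split,

$$I(G;Y)\le I(G;Y_A)+I(G;Y_B)=2I(G_A;G_B).$$

By (13), the average of this bound over splits is at most $2\Theta$.

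Define the product density

$$\pi_Y(g)=\prod_{i\in A}\nu(g_i\mid Y_B)\prod_{i\in B}\nu(g_i\mid Y_A).$$

Averaging over the split as well, $\mathbb E\log\pi_Y(G)=de_{h+1}$. Apply Jensen's inequality under the conditional law of $G$ given $Y$. That law has expected relative entropy $D_d+I(G;Y)$, so

$$\mathbb E\log\int\nu^{1/s}\pi_Y^{1-1/s}\ge\tfrac1sD_d+\big(1-\tfrac1s\big)de_{h+1}-D_d-2\Theta\ge-\tfrac52\Theta\ge-10E.$$

Fix a product density $\pi=\prod_i\pi_i$ for which the integral is at least $\eta^{10}$.

*Extracting the product.* Define the positive operators

$$W_i=\Gamma(1+s)^{-1/s}\int\pi_i^{1-1/s}\,g_ig_i^*.$$

Then

$$\Big\langle f_0,\bigotimes_iW_i\,f_0\Big\rangle=e^{-\omega(s)}\int\nu^{1/s}\pi^{1-1/s}\ge\eta^{11}.$$

By Hölder's inequality, the largest eigenvalue of $W_i$ is at most $1$. By the same inequality, the sum of the two largest eigenvalues is at most

$$\big(\Gamma(2+s)/\Gamma(1+s)\big)^{1/s}=(1+s)^{1/s}\le(5/2)^{2/3}<2\cdot2^{-1/9}.$$

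Let $u_i$ be a top unit eigenvector of $W_i$. Then $W_i\preceq T_{u_i}^{1/9}$, and Jensen's inequality gives $\langle f_0,T_uf_0\rangle\ge\eta^{99}$.

Finally, $\mathrm{swap}(f)=\|f\|^4\eta$ is at most both $\eta$ and $\|f\|^2$. Hence $S(u)\ge\|f\|^2\eta^{99}\ge\mathrm{swap}(f)^{100}$. ∎
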